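\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cat}{Cat}

\begin{document}

\title[Extreme Moments of Block Matrices]{Extreme Moments of Random Real Symmetric Block Matrices with Patterned Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The disco construction of Blackwell et al.\ joins two real symmetric random matrices $A$ and $B$ into the block matrix with rows $\{A,B\}$ and $\{B,A\}$; repeating it $d$ times gives the $d$-disco. For $d=1$ and even $k$, they bounded the $k$th limiting spectral moment below by $2^{1-k/2}$ times the smaller component moment, and above by $2^{k/2-1}$ times the larger. They conjectured that both factors can be replaced by $1$.

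We determine how far these bounds can be improved for patterned ensembles, where each entry is one of a family of i.i.d.\ standardized variables with finite moments, and each variable occurs boundedly often in each row. For even $k\ge4$ the lower factor is optimal. The upper factor can be improved by a factor of order $k$, and no more. For the $d$-disco the best upper factor is $\sigma_d^k/k^d$ up to constants depending on $d$, where $\sigma_d=1+\sqrt2-2^{(1-d)/2}$. If the patterns may carry signs, the saving $k^{-d}$ disappears and we find the best factor exactly. The saving comes from a dimension-free trace inequality for sums of independent Gaussian matrices with nonnegative coefficients.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{History}

Forcing entries of a random symmetric matrix to agree can change its limiting spectrum. Independent entries give the semicircle \cite{Wig}, the Toeplitz pattern gives a law of unbounded support \cite{BDJ,HM}, and the palindromic Toeplitz pattern gives the Gaussian \cite{MMS}. Bose and Sen \cite{BS} gave a common framework for such patterned ensembles. Basu, Bose, Ganguly and Hazra \cite{BBGH} studied the joint limits of matrices with different patterns.

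While looking for a matrix analogue of Rankin--Selberg convolution, Blackwell, Borade, Devlin, Luntzlara, Ma, Miller, Wang and Xu \cite{B1} introduced the \emph{disco}
\[
\D_1(A,B)\ =\ \begin{bmatrix}A&B\\B&A\end{bmatrix}
\]
of two independent random matrices. They asked how its limiting spectral moments $M_k$ are constrained by those of $A$ and $B$. For even $k$, their Theorem 5.3 reads
\begin{equation}\label{eq:old}
2^{1-\frac k2}\min\{M_k(A),M_k(B)\}\ \le\ M_k(\D_1)\ \le\ 2^{\frac k2-1}\max\{M_k(A),M_k(B)\}.
\end{equation}
On numerical evidence they conjectured that both factors can be replaced by $1$ \cite[Conjecture 8.1]{B1}. They also recorded an example of Chen, Kim and Murray showing that the corresponding inequality fails for deterministic matrices. A later paper with Bose and Mukherjee \cite{B2} identifies the disco of palindromic Toeplitz and Wigner matrices as a free convolution, and poses the conjecture again.

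The factors in \eqref{eq:old} are exponentially far from the conjectured ones, and our aim is to locate the truth between them. This turns out to be a question about Gaussian matrices with correlated entries. The moments of such matrices have been compared with their variance \cite{Bu,Tr} and with a free model \cite{BBvH}, and Bandeira and Boedihardjo \cite{BB} used nonnegativity of the coefficients to sharpen such comparisons. We need a different comparison, between the moment of a sum and the moments of its summands. It must also be accurate to a constant factor in the $k$th moment itself, rather than in its $k$th root.

\subsection{Notation}

A \emph{pattern} of size $N$ is a symmetric function $\Lambda$ from $\{1,\dots,N\}^2$ to a set of letters. Fix a distribution $p$ with mean $0$, variance $1$ and all moments finite. Attaching to each letter an independent variable with distribution $p$ turns $\Lambda$ into a random symmetric matrix $X^\Lambda$. In a \emph{signed pattern}, each entry is also multiplied by a fixed sign, again symmetrically.

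\begin{defi}
A (signed) patterned ensemble is a sequence of such matrices, with sizes $N$ running through an infinite set, in which the number of times that a letter occurs in a row is bounded independently of $N$. For such an ensemble we write
\[
M_k(A,N)=N^{-1-k/2}\,\E\Tr A^k,\qquad M_k(A)=\lim_{N\to\infty}M_k(A,N).
\]
\end{defi}

The condition on rows is Property B of \cite{BS}. It holds for the Wigner, Toeplitz, palindromic Toeplitz and block circulant ensembles that appear in \cite{B1}.

Let $A$ have size $N$ and come from one ensemble. Let $B_i$ have size $2^{i-1}N$ and come from a second ensemble, whose limiting moments we denote by $M_k(B)$. All these matrices are independent. The \emph{$d$-disco} of \cite{B1} is defined by $\D_0=A$ and $\D_d=\D_1(\D_{d-1},B_d)$. It has size $2^dN$, and its moments are normalized accordingly. We call the two ensembles, with an infinite set of values of $N$ for which $\D_d$ is defined, an \emph{admissible pair} if all limiting moments of $A$, $B$ and $\D_d$ exist.

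\begin{defi}
For $d\ge1$ and even $k$, let
\[
L_{d,k}=\inf\frac{M_k(\D_d)}{\min\{M_k(A),M_k(B)\}},\qquad
U_{d,k}=\sup\frac{M_k(\D_d)}{\max\{M_k(A),M_k(B)\}},
\]
taken over all $p$ and all admissible pairs of patterned ensembles. Let $U^\pm_{d,k}$ be the same supremum over signed patterned ensembles.
\end{defi}

The answers involve the weights
\begin{equation}\label{eq:w}
w_0=2^{-d/2},\qquad w_i=2^{(i-1-d)/2}\quad(1\le i\le d).
\end{equation}
They satisfy $\sum_iw_i^2=1$, and their sum is $\sigma_d=1+\sqrt2-2^{(1-d)/2}$.

A \emph{Gaussian series} is a finite sum $X=\sum_jg_jF_j$, with $g_j$ independent standard normals and $F_j$ fixed real symmetric matrices. It is \emph{nonnegative} if every entry of every $F_j$ is nonnegative. A \emph{relabeled copy} of $X$ is a matrix distributed as $\Pi X\Pi^*$ for a fixed permutation matrix $\Pi$.

For a random matrix $T$ we put $\tau(T)=\E\Tr T$ and $\|T\|_u=\tau(|T|^u)^{1/u}$. The positive part of a symmetric matrix $Z$ is $Z_+$. Real and complex powers of a positive semidefinite matrix are taken to vanish on its kernel. Logarithms are natural.

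\subsection{Main Results}

Our main theorem gives the order of the best upper factor.

\begin{thm}\label{thm:main}
For each $d\ge1$ there is a constant $C_d$ such that, for all even $k\ge4$,
\[
\frac{1}{2^{d+1}\sqrt e}\cdot\frac{\sigma_d^k}{k^d}\ \le\ U_{d,k}\ \le\ C_d\,\frac{\sigma_d^k}{k^d}.
\]
\end{thm}

Three related constants can be found exactly.

\begin{thm}\label{thm:exact}
Let $d\ge1$, let $k\ge4$ be even, and let $\epsilon_0,\dots,\epsilon_d$ be independent uniform signs. Then
\[
L_{d,k}=\sum_{i=0}^dw_i^k,\qquad
U^\pm_{d,k}=\E\Big(\sum_{i=0}^d\epsilon_iw_i\Big)^k,\qquad
U_{d,4}=\frac12\Big(3-\sum_{i=0}^dw_i^4\Big).
\]
\end{thm}

Since $U^\pm_{d,k}\ge2^{-d}\sigma_d^k$, the saving $k^{-d}$ in Theorem \ref{thm:main} is due to the absence of signs. For $d=1$ we obtain the following.

\begin{cor}\label{cor:d1}
For even $k\ge4$ we have $L_{1,k}=2^{1-k/2}$, $U^\pm_{1,k}=2^{k/2-1}$, and
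\[
\frac{2^{k/2}}{7k}\ \le\ U_{1,k}\ \le\ C_1\frac{2^{k/2}}{k}.
\]
Moreover $U_{1,4}=5/4$, and $U_{1,k}>1$ for every even $k\ge4$. Thus both inequalities of \cite[Conjecture 8.1]{B1} fail for patterned ensembles at each even $k\ge4$.
\end{cor}

Our examples depend on $k$ and on the desired accuracy, and their sizes run through a geometric progression. They have Gaussian entries, and $A$ and $B$ have the \emph{same} limiting spectral distribution. For $d=1$, the matrix $B$ is just an independent relabeled copy of $A$. Consequently \cite[Theorem 6.1]{B1}, according to which the disco preserves a common limiting distribution, needs a further hypothesis, such as equality of the two patterns.

The upper bound in Theorem \ref{thm:main} follows from an inequality that holds in every dimension.

\begin{thm}\label{thm:series}
Let $w_0,\dots,w_d$ be any positive numbers, with sum $\sigma$. There is a constant $C$, depending only on these numbers, such that for all even $k\ge4$ and all independent nonnegative Gaussian series $X_0,\dots,X_d$ of a common size,
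\[
\E\Tr\Big(\sum_{i=0}^dw_iX_i\Big)^k\ \le\ C\,\frac{\sigma^k}{k^d}\,\max_i\E\Tr X_i^k .
\]
For each such $k$, the inequality fails if $C<2^{-d-1}e^{-1/2}$.
\end{thm}

We sketch the argument for a sum $Z=X+Y$. Wick's formula writes $\tau(Z^k)$ as a sum over chord diagrams with nonnegative weights. We mark four points of a diagram in such a way that the marks can almost be recovered from the diagram. As there are about $(k/4)^4$ positions for the marks, a certain product of four factors is smaller than $\tau(Z^k)$ by order $k^{-4}$. Interpolation converts this into a statement about averaging: if the triangle inequality for $X+Y$ is nearly an equality, then averaging $Z_+^{k-1}$ over $X$ lowers its norm by a factor $(C/k)^{1/k}$. Duality finishes the proof.

Section \ref{sec:red} reduces the problem to Gaussian series. Section \ref{sec:exact} proves Theorem \ref{thm:exact}, and Section \ref{sec:star} constructs the examples for Theorems \ref{thm:main} and \ref{thm:series}. Section \ref{sec:comb} contains the chord count, and Section \ref{sec:upper} the upper bound. The known trace inequalities that we use are stated in the Appendix.

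\section{Reduction to Gaussian Series}\label{sec:red}

We first remove the dependence on $p$ by the standard path count (see \cite{BS}).

\begin{lem}\label{lem:univ}
In a signed patterned ensemble, replacing $p$ by the standard normal distribution changes $M_k(A,N)$ by $O(N^{-1/2})$.
\end{lem}

\begin{proof}
Expand $\Tr A^k$ over closed paths of length $k$. There are $O(N^{j+1})$ paths that use exactly $j$ letters. Indeed, the starting point and each step with a new letter allow at most $N$ choices, while every other step allows $O(1)$ choices.

A path on which some letter occurs only once contributes $0$. A path on which every letter occurs exactly twice has the same contribution for all $p$. Every other path has $j\le(k-1)/2$ and contributes $O(1)$.
\end{proof}

Each row of $\D_d$ consists of one row of $A$ and one row of each $B_i$, so the lemma applies to $\D_d$ too. In the rest of this section, and in Section \ref{sec:exact}, the weights are those of \eqref{eq:w} and $k\ge4$ is even.

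\begin{prop}\label{prop:down}
Suppose that
\[
c\,\min_i\tau(X_i^k)\ \le\ \tau\Big(\big(\textstyle\sum_iw_iX_i\big)^k\Big)\ \le\ C\max_i\tau(X_i^k)
\]
for all independent nonnegative Gaussian series $X_0,\dots,X_d$ of a common size. Then $L_{d,k}\ge c$ and $U_{d,k}\le C$. If the second inequality holds without the assumption of nonnegativity, then $U^\pm_{d,k}\le C$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:univ} we may take Gaussian entries. Then $\D_d=\sum_iw_iX_i$, where
\[
w_0X_0=I_{2^d}\otimes A,\qquad
w_iX_i=I_{2^{d-i}}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes B_i\quad(1\le i\le d).
\]
These are independent Gaussian series, and they are nonnegative when there are no signs. Dividing $\tau(X_i^k)$ by $(2^dN)^{1+k/2}$ gives $M_k(A,N)$ if $i=0$, and $M_k(B,2^{i-1}N)$ otherwise. Now let $N\to\infty$.
\end{proof}

Conversely, a Gaussian series can be imitated by a patterned ensemble, even though every entry of the latter has variance $1$.

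\begin{prop}\label{prop:up}
Let $X_0,\dots,X_d$ be independent relabeled copies of a nonzero nonnegative Gaussian series $X$, and let $\varepsilon>0$. There is an admissible pair of patterned ensembles, with Gaussian entries and with the same limiting spectral distribution and moments, such that
\[
\left|\frac{M_k(\D_d)}{M_k(A)}-\frac{\tau\big((\sum_iw_iX_i)^k\big)}{\tau(X^k)}\right|<\varepsilon .
\]
For an arbitrary nonzero Gaussian series, the same holds with signed patterned ensembles.
\end{prop}

\begin{proof}
\emph{Step 1: a finite pattern.} Let $X=\sum_jg_jF_j$ have size $n$. Rescale it so that $\sum_j|F_j(u,v)|\le1$ for all $u,v$. For a large integer $\Delta$, choose a random pattern on $\{1,\dots,n\}\times\{1,\dots,\Delta\}$ as follows. Independently for each unordered pair of indices $(u,x),(v,y)$, possibly equal, use the letter $j$ with probability $|F_j(u,v)|$, giving it the sign of $F_j(u,v)$. With the remaining probability use a letter that occurs for no other pair. Attach $g_j$ to the letter $j$, and fresh standard normals to the other letters.

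Put $R=X^\Lambda-X\otimes J_\Delta$, where $J_\Delta$ is the all-ones matrix. Given $g$, the entries of $R$ on and above the diagonal are independent and centered. Their absolute moments of order $a\le k$ are $O((1+|g|)^a)$. A closed path therefore contributes to $\E\Tr R^k$ only if it uses each of its edges at least twice, and such a path visits at most $k/2+1$ indices. Hence the average over $\Lambda$ of $\tau(R^k)$ is $O(\Delta^{k/2+1})$, and we can fix $\Lambda$ with
\[
\|R\|_k=O(\Delta^{1/2+1/k})=o(\Delta).
\]

Let $\Lambda_i$ be obtained from $\Lambda$ by applying the permutation that defines $X_i$ to the first coordinate. Build independent matrices $X^{\Lambda_i}$, coupled to the $X_i$ as above. Since $\|T\otimes J_\Delta\|_k=\Delta\|T\|_k$, we have
\[
\|X^\Lambda\|_k=\Delta\|X\|_k+o(\Delta),\qquad
\Big\|\sum_iw_iX^{\Lambda_i}\Big\|_k=\Delta\Big\|\sum_iw_iX_i\Big\|_k+o(\Delta).
\]
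Fix $\Delta$ so large that passing from the $X_i$ to the $X^{\Lambda_i}$ changes the second ratio in the statement by less than $\varepsilon$. Put $n'=n\Delta$.

\emph{Step 2: an ensemble.} We replace each letter by a circulant over $G_r=(\mathbb Z/2)^r$; see \cite{Me} for circulants over abelian groups. Order $G_r$ lexicographically, and identify it with the subgroup of $G_{r+1}$ whose leading coordinate is $0$. Let $\Lambda[r]$ be the pattern on $G_r\times\{1,\dots,n'\}$ that gives the pair $(x,u),(y,v)$ the letter $(x+y,\Lambda(u,v))$ and the sign of $(u,v)$. Each letter occurs at most $n'$ times in a row.

The matrix of $\Lambda[r]$ is $\sum_{z\in G_r}T_z\otimes Y_z$, where $T_z$ is translation by $z$ and the $Y_z$ are independent copies of $X^\Lambda$. The characters $\chi$ of $G_r$ split it into the blocks $\sum_z\chi(z)Y_z$. By orthogonality of characters, these are independent copies of $2^{r/2}X^\Lambda$. So the expected normalized spectral measure is that of $X^\Lambda/\sqrt{n'}$ for every $r$. By Hoeffding's inequality and the Borel--Cantelli Lemma, the empirical measure converges weakly to it almost surely.

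Let the first ensemble use the patterns $\Lambda_0[r]$. Let the second use $\Lambda_i[r]$ when $r\equiv i-1\pmod d$, where $1\le i\le d$. Both have the limit just described, and
\[
M_k(A)=M_k(B)=(n')^{-1-k/2}\,\tau\big((X^\Lambda)^k\big).
\]
Take $N=2^rn'$ with $d\mid r$. Then $\D_d=\sum_{z\in G_{r+d}}T_z\otimes Y_z$ with the $Y_z$ independent. Here $Y_z$ is a copy of $X^{\Lambda_0}$ for $z\in G_r$, and of $X^{\Lambda_i}$ for $z\in G_{r+i}\setminus G_{r+i-1}$. Each character block is therefore distributed as $2^{(r+d)/2}\sum_iw_iX^{\Lambda_i}$. Thus all normalized moments of $\D_d$ are independent of $r$, and
\[
M_k(\D_d)=(n')^{-1-k/2}\,\tau\Big(\big(\textstyle\sum_iw_iX^{\Lambda_i}\big)^k\Big).\qedhere
\]
\end{proof}

\section{Determination of the Exact Constants}\label{sec:exact}

We prove Theorem \ref{thm:exact}. For each constant we give an inequality, to which Proposition \ref{prop:down} applies, and a matching example, to which Proposition \ref{prop:up} applies.

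Two of the examples have the following form. Given independent copies $S_0,\dots,S_d$ of a Gaussian series $S$, put
\begin{equation}\label{eq:tensor}
X_i=I\otimes\dots\otimes S_i\otimes\dots\otimes I,
\end{equation}
with $S_i$ in position $i$ among the $d+1$ factors. These are relabeled copies of one series. If $\lambda_0,\dots,\lambda_d$ are independent samples from the expected spectral measure of $S$, then
\begin{equation}\label{eq:classical}
\frac{\tau\big((\sum_iw_iX_i)^k\big)}{\tau(X_0^k)}=\frac{\E(\sum_iw_i\lambda_i)^k}{\E\lambda_0^k}.
\end{equation}

\subsection{The Lower Constant}

By Wick's formula, every word in independent nonnegative Gaussian series has nonnegative expected trace. Discarding the mixed words gives
\[
\tau\Big(\big(\textstyle\sum_iw_iX_i\big)^k\Big)\ \ge\ \sum_iw_i^k\,\tau(X_i^k).
\]
Equality holds for $X_i=g_ie_ie_i^*$, where $e_0,\dots,e_d$ are the coordinate vectors. Hence $L_{d,k}=\sum_iw_i^k$.

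\subsection{Signed Patterns}

The upper bound is the argument of \cite[Section 5]{B1}. A word in which some $X_i$ occurs an odd number of times has expectation zero. By H\"older's inequality, every other word of length $k$ has expected trace at most $\max_i\tau(X_i^k)$. The coefficients of these words in $(\sum_iw_iX_i)^k$ add up to $\E(\sum_i\epsilon_iw_i)^k$.

For the example, take the Jordan--Wigner matrices
\[
\gamma_j=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(j-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(n-j)}\qquad(1\le j\le n).
\]
They are real, symmetric and traceless, they square to $I$, and they anticommute. Thus $S=n^{-1/2}\sum_jg_j\gamma_j$ has the eigenvalues $\pm|g|/\sqrt n$ with equal multiplicities. As $n\to\infty$, the ratio \eqref{eq:classical} tends to $\E(\sum_i\epsilon_iw_i)^k$, which is therefore $U^\pm_{d,k}$.

\subsection{The Fourth Moment}

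Let the $X_i$ be nonnegative, and put $\Sigma_i=\E X_i^2$ and $M=\max_i\tau(X_i^4)$. The two noncrossing pairings each contribute $\Tr\Sigma_i^2$ to $\tau(X_i^4)$, and the crossing pairing contributes a nonnegative amount. So $\Tr\Sigma_i^2\le M/2$. For $i\ne j$, two applications of Cauchy--Schwarz give
\[
\tau(X_iX_jX_iX_j)\ \le\ \tau(X_i^2X_j^2)\ =\ \Tr\Sigma_i\Sigma_j\ \le\ M/2 .
\]
There are six mixed words for each pair $i<j$. Hence
\[
\tau\Big(\big({\textstyle\sum_i}w_iX_i\big)^4\Big)\le\Big(\sum_iw_i^4+3\sum_{i<j}w_i^2w_j^2\Big)M=\frac12\Big(3-\sum_iw_i^4\Big)M .
\]

Now take for $S$ in \eqref{eq:tensor} a normalized Gaussian Wigner matrix of growing size. The moments of $\lambda_i$ tend to those of the semicircle, whose second and fourth moments are $1$ and $2$. For $k=4$ the ratio \eqref{eq:classical} tends to $\sum_iw_i^4+3\sum_{i<j}w_i^2w_j^2$. This completes the proof of Theorem \ref{thm:exact}.

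For $d=1$ and $k=2j$, the same example and Vandermonde's identity give
\begin{equation}\label{eq:cat}
U_{1,2j}\ \ge\ \frac1{2^j\Cat_j}\sum_{i=0}^j\binom{2j}{2i}\Cat_i\Cat_{j-i}\ =\ \frac{\Cat_{j+1}}{2^j},
\end{equation}
where $\Cat_j$ is the $j$th Catalan number. The right side exceeds $1$ for all $j\ge2$.

\section{Lower Bound for High Moments}\label{sec:star}

The commuting semicircles in \eqref{eq:cat} are optimal for $k=4$, but for large $k$ they give only the order $2^{k/2}k^{-3/2}$. To gain another $\sqrt k$, we change \eqref{eq:tensor} in two ways. We replace the Wigner matrix by a star, whose top eigenvector puts half its mass on one coordinate. We also shrink the identity factors slightly on all the other coordinates.

\begin{prop}\label{prop:star}
Let $w_0,\dots,w_d$ be positive with sum $\sigma$, and let $k\ge4$ be even. There are independent relabeled copies $X_0,\dots,X_d$ of a nonzero nonnegative Gaussian series with
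\[
\tau\Big(\big({\textstyle\sum_i}w_iX_i\big)^k\Big)\ \ge\ \frac{\sigma^k}{2^{d+1}\sqrt e\;k^d}\;\tau(X_0^k).
\]
\end{prop}

\begin{proof}
Put $n=k^2$ and $\theta=n^{-1/k}$. Let $g_0,\dots,g_d$ be independent standard normal vectors in $\mathbb R^n$, and define
\[
S_i=\begin{bmatrix}0&g_i^*\\g_i&0\end{bmatrix},\qquad
\Theta=\begin{bmatrix}1&0\\0&\theta I_n\end{bmatrix},\qquad
X_i=\Theta\otimes\dots\otimes S_i\otimes\dots\otimes\Theta .
\]
Permuting the tensor factors shows that the $X_i$ are relabeled copies of one another. We have $\Tr\Theta^k=2$ and $\Tr S_i^k=2|g_i|^k$, so
\begin{equation}\label{eq:starden}
\tau(X_i^k)=2^{d+1}\prod_{j=0}^{k/2-1}(n+2j)\ \le\ 2^{d+1}e^{1/4}\,n^{k/2}.
\end{equation}

Let $\psi_i=2^{-1/2}(1,g_i/|g_i|)$, and let $\psi$ be the unit vector $\psi_0\otimes\dots\otimes\psi_d$. Then
\[
\langle\psi,X_i\psi\rangle=|g_i|\Big(\frac{1+\theta}2\Big)^d\ \ge\ |g_i|\,\theta^{d/2}.
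\]
Since $k$ is even, $\Tr Z^k\ge\langle\psi,Z\psi\rangle^k$ for every symmetric $Z$. Using $\theta^{kd/2}=k^{-d}$ and Jensen's inequality, we get
\[
\tau\Big(\big({\textstyle\sum_i}w_iX_i\big)^k\Big)\ \ge\ k^{-d}\,\sigma^k\,(\E|g_0|)^k .
\]
By H\"older's inequality, $(\E|g_0|)^2\ge(\E|g_0|^2)^3/\E|g_0|^4=n/(1+2/n)$. Therefore $(\E|g_0|)^k\ge e^{-1/k}n^{k/2}\ge e^{-1/4}n^{k/2}$. Comparing with \eqref{eq:starden} proves the claim.
\end{proof}

\section{Combinatorics of Four Marked Points}\label{sec:comb}

In this section and the next, $k\ge8$ is even. Let $X=X(g)$ and $Y=Y(h)$ be independent nonnegative Gaussian series of size $n$, and put $Z=X+Y$. We write $\E_g$ for expectation over $g$ alone.

To keep all spaces finite-dimensional, we replace the normal variables by independent symmetric variables with finite support and the same moments up to order $k$. Gauss--Hermite quadrature supplies such variables. This preserves the expectation of every polynomial of degree at most $k$. In particular, it preserves Wick's formula in those degrees and the norm $\|\cdot\|_k$ of every series.

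\begin{lem}\label{lem:count}
Put $H_0=I$ and $H_a=\E_gZ^a$ for $a\ge1$. Let $\ell_1,\dots,\ell_4$ be positive integers with sum $k$. Then
\begin{equation}\label{eq:count}
\sum\tau\big(XH_{b_1+a_2}XH_{b_2+a_3}XH_{b_3+a_4}XH_{b_4+a_1}\big)\ \le\ 3\,\tau(Z^k),
\end{equation}
where the sum is over all integers $a_i,b_i\ge0$ with $a_i+b_i=\ell_i-1$. Every summand is nonnegative.
\end{lem}

\begin{proof}
Place $k$ points on a circle. A \emph{diagram} is a pairing of these points by chords, each colored red (for $X$) or blue (for $Y$). Wick's formula writes $\tau(Z^k)$ as a sum of weights of diagrams. Each weight is a sum of traces of products of coefficient matrices, and so is nonnegative.

Divide the points into consecutive arcs $I_1,\dots,I_4$ of lengths $\ell_1,\dots,\ell_4$. Given $a_i$ and $b_i$, mark the point $c_i\in I_i$ that has $a_i$ points of $I_i$ before it. The unmarked points form four \emph{gaps} between consecutive marks. The corresponding summand of \eqref{eq:count} is the total weight of the diagrams in which
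\begin{enumerate}
\item the four marks are paired among themselves by red chords, and
\item every other red chord has both ends in the same gap.
\end{enumerate}
There is no condition on blue chords, since $H_a$ is averaged over $g$ only.

Fix a diagram and one of the three pairings of $\{1,2,3,4\}$. It suffices to show that at most one choice of marks satisfies (1) and (2) with that pairing. Indices are taken modulo $4$.

Suppose $i$ is paired with $i+2$. No gap meets both $I_i$ and $I_{i+2}$, so $c_ic_{i+2}$ is the only red chord joining these arcs. Suppose instead that $i$ is paired with $i+1$. The only gap that can meet both $I_i$ and $I_{i+1}$ is the one between $c_i$ and $c_{i+1}$. So $c_i$ is the first point of $I_i$ joined to $I_{i+1}$ by a red chord, and $c_{i+1}$ is its partner. In both cases the diagram determines the marks.
\end{proof}

The summands in \eqref{eq:count} involve different matrices $H_a$, which need not commute. We bound their sum below by recognizing it as the trace of a fourth power on a larger space.

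\begin{prop}\label{prop:four}
Let $t=k/4-1$ and $m=\E_gZ_+^t$. Then
\[
\|m^{1/2}Xm^{1/2}\|_4^4\ \le\ 3\,\lfloor k/4\rfloor^{-4}\,\tau(Z^k).
\]
\end{prop}

\begin{proof}
Write $k=4\ell+\rho$ with $\rho\in\{0,2\}$, and fix $g$ and $h$. Let $g'$ be an independent copy of $g$. Let $\mathcal H$ be the space of $\mathbb R^n$-valued functions of $g'$, with inner product $\E_{g'}\langle\cdot,\cdot\rangle$. Let $V:\mathbb R^n\to\mathcal H$ be the inclusion of the constant functions, and let $\widehat Z$ be multiplication by $X(g')+Y(h)$, with $\widehat Z^0=I$. Then $V^*\widehat Z^aV=H_a$ and $V^*\widehat Z_+^tV=m$.

Consider the self-adjoint operator
\[
T=\sum_{a+b=\ell-1}\widehat Z^a\,VX(g)V^*\,\widehat Z^b .
\]
Expanding $\E\Tr(\widehat Z^\rho T^4)$ gives exactly the summands of \eqref{eq:count} with $a_1\ge\rho$, for the arc lengths $(\ell+\rho,\ell,\ell,\ell)$. By Lemma \ref{lem:count},
\begin{equation}\label{eq:T}
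\E\Tr(\widehat Z^\rho T^4)\ \le\ 3\,\tau(Z^k).
\end{equation}

Put $R=\widehat Z_+^{\rho/8}$; when $\rho=0$ this is the projection onto the range of $\widehat Z_+$. The operator $\widehat Z^\rho-R^8$ is positive semidefinite, so Lemma \ref{lem:LT} gives
\[
\Tr(\widehat Z^\rho T^4)\ \ge\ \Tr(R^8T^4)\ \ge\ \Tr(RTR)^4 .
\]
Next,
\[
RTR=\sum_{a+b=\ell-1}\widehat Z_+^a\,(RVXV^*R)\,\widehat Z_+^b,
\]
and $(\ell-1)/2+\rho/8=t/2$. Lemma \ref{lem:HK} therefore gives
\[
\Tr(RTR)^4\ \ge\ \ell^4\Tr\big(\widehat Z_+^{t/2}VXV^*\widehat Z_+^{t/2}\big)^4\ =\ \ell^4\Tr(m^{1/2}Xm^{1/2})^4 .
\]
Take expectations and use \eqref{eq:T}.
\end{proof}

\section{Upper Bound for High Moments}\label{sec:upper}

\subsection{Averaging over One Summand}

We keep the notation of Section \ref{sec:comb} and write $P=Z_+$. If $\|P\|_k=1$, H\"older's inequality gives $\tau(P^{k-1}Y)\le\|Y\|_k$. We show that this bound improves whenever the corresponding bound for $X$ is nearly attained.

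\begin{prop}\label{prop:avg}
For every $K\ge1$ there are $C$ and $k_0$, depending only on $K$, with the following property. Suppose that $k\ge k_0$ is even and
\begin{equation}\label{eq:hyp}
\|P\|_k=1,\qquad\|X\|_k\ge\frac1K,\qquad\tau(P^{k-1}X)\ge\Big(1-\frac{K\log k}k\Big)\|X\|_k .
\end{equation}
Then $\tau(P^{k-1}Y)\le(C/k)^{1/k}\,\|Y\|_k$.
\end{prop}

We will measure how much $\E_g$ lowers the norm of $P^{k-1}$ with exponent $k/(k-1)$. The same quantity appears in the matrix $\varphi$-entropy method of Chen and Tropp \cite{CT}. There it is bounded above, whereas we need a lower bound.

Assume \eqref{eq:hyp}, and recall that $t=k/4-1$ and $m=\E_gP^t$. Define
\[
\alpha(s)=\tau(m^sP^{k-ts})\qquad(0\le s\le1).
\]
Since $m$ is a finite average of positive semidefinite matrices, one of which is $P^t$, its range contains that of $P$. Hence $\alpha(0)=1$. Expanding in eigenvectors of $m$ and $P$ shows that $\alpha$ is a nonnegative combination of exponentials in $s$, so it is nonnegative and convex. By Jensen's inequality,
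\begin{equation}\label{eq:m}
\|m\|_{k/t}\ \le\ \|P^t\|_{k/t}\ =\ 1,
\end{equation}
and H\"older's inequality then gives $\alpha(s)\le1$. It follows that
\[
\beta(s)=\frac{1-\alpha(s)}s
\]
is nonnegative and nonincreasing on $(0,1]$.

Proposition \ref{prop:avg} is an immediate consequence of the next two lemmas.

\begin{lem}\label{lem:dual}
We have $\tau(P^{k-1}Y)\le\alpha(1/t)^{t/k}\,\|Y\|_k$.
\end{lem}

\begin{proof}
Put $W=\E_gP^{k-1}$ and $q=k/(k-1)$. Since $Y$ and $m$ depend only on $h$,
\[
\tau(P^{k-1}Y)=\tau(WY)\le\|W\|_q\|Y\|_k,\qquad\tau(Wm^{1/t})=\alpha(1/t).
\]
Let $\kappa=1/(k-1-t)$. Lemma \ref{lem:Ando} and Jensen's inequality, applied to the pair $(P^{k-1},P^t)$, give
\[
\tau(W^{1+\kappa}m^{-\kappa})\ \le\ \tau\big(P^{(k-1)(1+\kappa)-t\kappa}\big)\ =\ \tau(P^k)\ =\ 1 .
\]

With $\vartheta=t/(k-1)$, all $x,y>0$ satisfy
\[
x^q=(x^{1+\kappa}y^{-\kappa})^{1-\vartheta}\,(xy^{1/t})^\vartheta .
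\]
The matrices $W$ and $m$ have the same range. Let $(x_i,e_i)$ and $(y_j,f_j)$ be their eigenvalues and orthonormal eigenvectors on this range. Apply the identity to $x_i$ and $y_j$, sum with the weights $\langle e_i,f_j\rangle^2$, and take expectations. The scalar H\"older inequality gives
\[
\tau(W^q)\ \le\ \tau(W^{1+\kappa}m^{-\kappa})^{1-\vartheta}\,\tau(Wm^{1/t})^\vartheta\ \le\ \alpha(1/t)^\vartheta .
\]
Since $\vartheta/q=t/k$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:alpha}
If $k$ is large enough in terms of $K$, then $\alpha(1/t)^t\le8e^7K/k$.
\end{lem}

\begin{proof}
We have $\alpha(1/t)^t=(1-\beta(1/t)/t)^t\le e^{-\beta(1/t)}$. So it suffices to prove
\begin{equation}\label{eq:goal}
\beta(1/t)\ \ge\ \log\frac k{8K}-7 ,
\end{equation}
and we may assume that $\beta(1/t)\le\log k$.

Put $\bar X=X/\|X\|_k$. On real random matrices, use the inner product $\langle v,v'\rangle=\tau(v^*v')$ and the quadratic form
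\[
Q(v)=\tau(\bar X\,vP^{-1}v^*).
\]
For $0\le s\le1/2$ let $\xi_s=m^sP^{k/2-ts}$. Then $\xi_0=P^{k/2}$ and $\langle\xi_s,\xi_{s'}\rangle=\alpha(s+s')$. By \eqref{eq:hyp},
\begin{equation}\label{eq:Q0}
Q(\xi_0)\ \ge\ 1-\frac{K\log k}k .
\end{equation}
We estimate $Q(\xi_s)$ from above and from below.

\emph{Step 1: the upper estimate.} As $Z$ and $-Z$ have the same distribution, $\tau(Z^k)=2\tau(P^k)=2$. Also $\lfloor k/4\rfloor\ge k/5$ for even $k\ge8$. Proposition \ref{prop:four} therefore gives
\[
\|m^{1/2}\bar Xm^{1/2}\|_4\ \le\ 8K/k .
\]
The function
\[
f(z)=\tau\big(P^{k-1-tz}\,m^{z/2}\bar Xm^{z/2}\big)
\]
is entire and is bounded on the strip $0\le\operatorname{Re}z\le1$. For real $y$, H\"older's inequality and the identity $k-1-t=3k/4$ give
\begin{align*}
|f(iy)|&\le\|P^{k-1}\|_{k/(k-1)}\,\|\bar X\|_k=1,\\
|f(1+iy)|&\le\|P^{3k/4}\|_{4/3}\,\|m^{1/2}\bar Xm^{1/2}\|_4\le8K/k .
\end{align*}
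By Hadamard's three lines theorem,
\begin{equation}\label{eq:Qup}
Q(\xi_s)\ =\ f(2s)\ \le\ (8K/k)^{2s}.
\end{equation}

\emph{Step 2: a bound for the form.} We claim that if $v=a\xi_0+b\xi_s$ with $|a|+|b|\le3$, then
\begin{equation}\label{eq:Qbd}
|Q(v)|\ \le\ \|v\|_2^2+18/k .
\end{equation}
By \eqref{eq:m} and H\"older's inequality, $\|\xi_sP^{-k/4}\|_4=\|m^sP^{k/4-ts}\|_4\le1$. The same holds for $\xi_0$, so $\|vP^{-k/4}\|_4\le3$. Apply Lemma \ref{lem:stein} to $F(z)=vP^{-kz/4}$, with exponents $2$ and $4$, at the point $z=2/k$. This gives
\[
\|vP^{-1/2}\|_{2k/(k-1)}\ \le\ \|v\|_2^{1-2/k}\,3^{2/k}.
\]
Using H\"older's inequality and then the weighted AM--GM inequality, we obtain
\[
|Q(v)|\ \le\ \|\bar X\|_k\,\|vP^{-1/2}\|_{2k/(k-1)}^2\ \le\ \big(\|v\|_2^2\big)^{1-2/k}\,9^{2/k}\ \le\ \|v\|_2^2+18/k .
\]

\emph{Step 3: the lower estimate.} Put $\eta=\xi_s-\xi_0$. Then
\[
\langle\xi_0,\eta\rangle=-s\beta(s),\qquad
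\|\eta\|_2^2=\alpha(2s)-2\alpha(s)+1=2s\big(\beta(s)-\beta(2s)\big).
\]
The parallelogram identity gives $Q(\xi_s)=2Q(\xi_0)+2Q(\eta)-Q(\xi_0-\eta)$. We apply \eqref{eq:Qbd} to $\eta$ and to $\xi_0-\eta=2\xi_0-\xi_s$, and then use \eqref{eq:Q0}:
\begin{align}
Q(\xi_s)&\ \ge\ 2Q(\xi_0)-1+2\langle\xi_0,\eta\rangle-3\|\eta\|_2^2-\frac{54}k\nonumber\\
&\ \ge\ 1-2s\beta(s)-6s\big(\beta(s)-\beta(2s)\big)-\frac{2K\log k+54}k .\label{eq:Qlow}
\end{align}

\emph{Step 4: the choice of $s$.} Let $J=\lfloor\frac12\log_2k\rfloor$ and $s_j=2^jk^{-3/4}$. For large $k$ we have $J\ge\frac12\log k$ and $1/t\le s_0\le s_J\le k^{-1/4}\le1/2$. Since
\[
\sum_{j=0}^{J-1}\big(\beta(s_j)-\beta(2s_j)\big)\ \le\ \beta(s_0)\ \le\ \beta(1/t)\ \le\ \log k,
\]
some $s=s_j$ with $j<J$ satisfies $\beta(s)-\beta(2s)\le2$. Fix this $s$.

For $k\ge8K$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
\[
(8K/k)^{2s}\ \le\ 1-2s\log\frac k{8K}+2s^2\log^2k .
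\]
Combining this with \eqref{eq:Qup} and \eqref{eq:Qlow}, and dividing by $2s$, we find
\[
\beta(s)\ \ge\ \log\frac k{8K}-6-s\log^2k-\frac{K\log k+27}{ks}.
\]
Both $s$ and $1/(ks)$ are at most $k^{-1/4}$. So the last two quantities subtracted add up to at most $1$ once $k$ is large in terms of $K$. As $\beta(1/t)\ge\beta(s)$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Bounds on the Moments of $\D_d$}

\begin{proof}[Proof of Theorem \ref{thm:series}]
The last assertion is Proposition \ref{prop:star}. We prove the inequality by induction on $d$, for all choices of weights. The case $d=0$ is trivial.

Let $d\ge1$, normalize so that $\max_i\|X_i\|_k=1$, and put $Z=\sum_iw_iX_i$. The triangle inequality gives $\|Z\|_k\le\sigma$, which handles any bounded range of $k$. We may therefore assume that $k$ is large in terms of the weights. Pass to finitely supported variables as in Section \ref{sec:comb}, and put $\lambda=\|Z_+\|_k$. Then $\lambda\le\sigma$ and $\tau(Z^k)=2\lambda^k$. If $\lambda\le\sigma k^{-d/k}$ we are done. Otherwise,
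\[
\sigma-\lambda\ \le\ \sigma d\,\frac{\log k}k .
\]

Put $P=Z_+/\lambda$ and $x_i=\tau(P^{k-1}w_iX_i)$. Then $x_i\le\|w_iX_i\|_k\le w_i$ and $\sum_ix_i=\lambda$. It follows that $w_i-x_i\le\sigma-\lambda$ for every $i$. In particular, $\|w_iX_i\|_k\ge x_i\ge w_i/2$ for large $k$. Thus the independent nonnegative series
\[
X=w_iX_i/\lambda,\qquad Y=(Z-w_iX_i)/\lambda
\]
satisfy \eqref{eq:hyp} with $K=2\sigma d/\min_jw_j$. Proposition \ref{prop:avg} and the inductive hypothesis give
\[
\lambda-x_i\ \le\ (C/k)^{1/k}\,\|Z-w_iX_i\|_k\ \le\ (C'/k^d)^{1/k}\,(\sigma-w_i),
\]
where $C'$ depends only on the weights. Summing over $i=0,\dots,d$ gives $d\lambda\le(C'/k^d)^{1/k}d\sigma$. Hence $\tau(Z^k)\le2C'\sigma^kk^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:d1}]
Take the weights \eqref{eq:w}. The upper bound on $U_{d,k}$ follows from Theorem \ref{thm:series} and Proposition \ref{prop:down}. The lower bound follows from Propositions \ref{prop:star} and \ref{prop:up}. For $d=1$ we have $w_0=w_1=2^{-1/2}$ and $\sigma_1=\sqrt2$. Since $4\sqrt e<7$, the corollary follows from Theorems \ref{thm:main} and \ref{thm:exact} together with \eqref{eq:cat}.
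\end{proof}

\section{Future Work}

Theorem \ref{thm:main} determines $U_{d,k}$ only up to a factor depending on $d$, and we have not tried to optimize either constant. Does $k^d\sigma_d^{-k}U_{d,k}$ converge as $k\to\infty$? It would also be interesting to find the first $k$ at which the commuting semicircles of \eqref{eq:cat} cease to be optimal.

In the ensembles of Proposition \ref{prop:up}, a letter may occur many times in a row, although this number does not grow with $N$. We do not know the best constants when each letter occurs at most once or twice in a row. The upper bound of Theorem \ref{thm:main} applies to such ensembles, but our examples do not.

\section{Appendix}

We collect the known inequalities used above. H\"older's inequality for the norms $\|\cdot\|_u$ and the following form of complex interpolation can be found in \cite{PX}. Interpolation was applied to Gaussian trace moments by Tropp \cite{Tr}.

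\begin{lem}[Complex interpolation]\label{lem:stein}
Let $F(z)$ be a random matrix on a finite probability space, entire in $z$ and bounded on $0\le\operatorname{Re}z\le1$. Let $1\le u_0,u_1<\infty$, and suppose that $\|F(iy)\|_{u_0}\le c_0$ and $\|F(1+iy)\|_{u_1}\le c_1$ for all real $y$. If $0<\theta<1$ and $1/u=(1-\theta)/u_0+\theta/u_1$, then $\|F(\theta)\|_u\le c_0^{1-\theta}c_1^\theta$.
\end{lem}

\begin{lem}[Ando \cite{An}]\label{lem:Ando}
For $0<\kappa\le1$, the function $(R,S)\mapsto\Tr(R^{1+\kappa}S^{-\kappa})$ is jointly convex on pairs of positive semidefinite matrices for which the range of $R$ is contained in that of $S$.
\end{lem}

The theorem is usually stated for positive definite pairs. It extends to semidefinite $R$ by continuity, and then to the stated pairs on replacing $S$ by $S+\varepsilon I$ and letting $\varepsilon\to0$.

\begin{lem}[Lieb--Thirring \cite{LT}]\label{lem:LT}
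If $R$ is positive semidefinite and $T$ is self-adjoint, then $\Tr(RTR)^4\le\Tr(R^8T^4)$.
\end{lem}

The cited inequality is the case where $T$ is positive semidefinite. The general case follows because $\|RTR\|_4\le\|R|T|^{1/2}\|_8^2=\|R|T|R\|_4$.

\begin{lem}[Hiai--Kosaki \cite{HK}]\label{lem:HK}
If $R$ is positive semidefinite, $S$ is any matrix of the same size, and $\ell\ge2$ is an integer, then
\[
\ell\,\big\|R^{(\ell-1)/2}SR^{(\ell-1)/2}\big\|_4\ \le\ \Big\|\sum_{a+b=\ell-1}R^aSR^b\Big\|_4 .
\]
\end{lem}

\begin{proof}
We recall the short proof. The product formula for $\sinh$ gives
\[
\phi(x):=\frac{\ell\sinh x}{\sinh\ell x}=\prod_{j\ge1}\Big(\frac1{\ell^2}+\frac{1-\ell^{-2}}{1+\ell^2x^2/(\pi j)^2}\Big).
\]
Each factor is a characteristic function, and $\phi$ is continuous. So $\phi(x)=\int e^{ixy}\,d\mu(y)$ for a probability measure $\mu$. For $\lambda,\nu>0$ we have
\[
\ell\,(\lambda\nu)^{(\ell-1)/2}=\phi\big(\tfrac12\log(\lambda/\nu)\big)\sum_{a+b=\ell-1}\lambda^a\nu^b .
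\]
Comparing entries in an eigenbasis of $R$, we obtain
\[
\ell\,R^{(\ell-1)/2}SR^{(\ell-1)/2}=\int R^{iy/2}\Big(\sum_{a+b=\ell-1}R^aSR^b\Big)R^{-iy/2}\,d\mu(y).
\]
The matrices $R^{\pm iy/2}$ are contractions, and the claim follows.
\end{proof}

\end{document}
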